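\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}

\title{How Many Snapshots Are Needed to Estimate the Division Kernel
of a Size-Structured Population?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cells divide at rate $R$, accumulate a toxicity linearly in time, and share it
between their daughters according to a density $h$. The complete record of the
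divisions up to time $T$ is worth a sample of size $e^{RT}$ from $h$. We ask how
often one must look at the population to reach the same accuracy, when each look
returns only the unlabelled list of toxicities. The answer is of order
$e^{2RT/3}$. More precisely, $n$ optimally timed snapshots are worth a sample of
size $\min(e^{RT},ne^{RT/3})$ in the minimax sense, up to constants, for all
$n\ge (RT)^9e^{4RT/15}$. The lower bound rests on a Fisher information inequality
for shuffled triples that satisfy an approximate sum rule.
\end{abstract}

\section{Introduction}

Hoang \cite{Hoang} studied a population in which every cell divides at rate $R$
and contains a toxicity that increases at speed $\alpha$. At a division, the
daughters inherit fractions $\Gamma$ and $1-\Gamma$ of the toxicity, where
$\Gamma$ has a symmetric density $h$, the division kernel. Assuming that all
divisions in $[0,T]$ are seen, he obtained the minimax rate
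$\exp(-\frac{2\beta}{2\beta+1}RT)$ for kernels of smoothness $\beta$ (up to a
logarithmic factor if there is a single ancestor).

The state of this model is the empirical measure $Z_t$ of the toxicities, which
carries no labels. In continuous time this costs nothing, since each jump of $Z$
displays one mother and her two daughters. Our question is the following.
\emph{At how many instants must $Z$ be observed for the complete-data rate to
survive?}

Let $N\approx e^{RT}$ be the final population size. Separating the divisions from
one another takes about $N$ snapshots. We show that $N^{2/3}$ are enough, and that
no procedure succeeds with fewer. The exponent comes from a simple count. Between
two snapshots at distance $\Delta$, about $m=N\Delta$ toxicities disappear and $2m$
appear. A mother equals the sum of her daughters up to an error of order $\Delta$,
caused by the unknown division time. She is therefore compatible with about
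$m^2\Delta$ wrong pairs of newborns. This is of order one when $\Delta=N^{-2/3}$,
and then $m=N^{1/3}$.

The count suggests an estimator, but it does not give a lower bound. Even when no
single division can be identified, the data might determine an average over the
divisions. Most of our work goes into excluding this.

Earlier work on such models treats two extreme situations. With the genealogy, one
has the rates of direct estimation, for the kernel \cite{Hoang} and for the
division rate \cite{DHKR}. With the size distribution alone, one faces an inverse
problem: see Doumic \textit{et al.} \cite{DHRR} for the division rate, and
\cite{DET,HK} for kernels in pure fragmentation. For the present model, Hoang, Pham
Ngoc, Rivoirard and Tran \cite{HPRT} estimate $h$ by deconvolution from independent
draws of the stationary size law. We know of no previous result on the passage from
one situation to the other.

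Two snapshots form a broken sample in the sense of DeGroot, Feder and Goel
\cite{DFG}. For broken \emph{pairs}, see \cite{BH,JWX}, the parametric estimator of
Bi, Schmitzer and Stier \cite{BSS}, and the work on particle tracking in
\cite{Chertkov}. We have broken \emph{triples}, whose nearest relative is the
planted matching problem in random hypergraphs \cite{ATSZ,VY}. Villani and Yang
\cite{VY} prove that recovery breaks down at bounded average degree, and that the
competing matchings are then all far from the true one. Their false hyperedges are
independent, and they study recovery and detection of the matching. Our false
hyperedges are arithmetic coincidences, and we must bound the information on the
law of a triple.

Section 2 contains the model, the estimator and all statements. The question is
answered by Theorems \ref{th:budget} and \ref{th:grid}, and Theorem
\ref{th:triples} is the information inequality behind them. Section 3 discusses
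their scope, and the proofs are gathered in Section 4.

\bigskip
\textbf{Notation}\quad We write $\|\cdot\|_2$ for the norm of $\mathbb L^2([0,1])$
and $\|\mu\|_\TV$ for the total mass of $|\mu|$. The letters $c,C$ denote positive
constants that may change from line to line. They may depend on the smoothness
class and on the initial state, but never on $h$, $T$, $n$ or $\Delta$. The
relation $u\asymp v$ means $cv\le u\le Cv$.

\section{Microscopic model and snapshot estimator of $h$}

\subsection{The model}

The parameters $R$ and $\alpha$ are known, and we choose units in which
$R=\alpha=1$. To restore $R$, replace $T$ and $\Delta$ by $RT$ and $R\Delta$. Thus
lifetimes are standard exponential, toxicities grow at unit speed, and the
fractions $\Gamma$ are i.i.d.\ and independent of the lifetimes. Let $Z_t$ be the
sum of the Dirac masses at the toxicities of the $N_t$ living cells, and let
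$\cF_t$ be the full history up to time $t$. The initial state $Z_0\neq0$ is
deterministic.

Fix $\beta,L>0$ and set $\vartheta=2\beta/(2\beta+1)$. The class
$\mathcal H(\beta,L)$ consists of the densities on $[0,1]$, symmetric about $1/2$,
such that $|h^{(k)}(x)-h^{(k)}(y)|\le L|x-y|^{\beta-k}$ on $[0,1]$, where
$k=\lceil\beta\rceil-1$. They are bounded by a common constant $H$.

Starting from one cell, $N_t$ is geometric with parameter $e^{-t}$, so that
$\Pp(N_t=j)\le e^{-t}$. Hence, for any $Z_0$,
\begin{equation}\label{eq:yule}
\E N_t=N_0e^t,\qquad \E N_t^{-\vartheta}\le Ce^{-\vartheta t}.
\end{equation}
Let $Y$ be the process that grows at unit speed and is multiplied by independent
copies of $\Gamma$ at rate $2$. Denote its semigroup by $P_t$. We have
$\E Y_t=1+(Y_0-1)e^{-t}$. We use the many-to-one formula \cite{BDMT,HH} in the
following form. In the family of one cell, the expectation of a sum over the cells
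alive at time $t$ equals $e^t$ times the expectation for a \emph{tagged cell}. The
toxicity along its lineage follows $Y$, and the sisters born at the jumps of $Y$
found independent Yule trees.

\begin{proposition}\label{pr:tagged}
If $h\le3/2$, then $Y$ has an invariant density $\pi$, and
\begin{itemize}
\item[i)] $\|P_t(x,\cdot)-\pi\|_\TV\le C(1+x)e^{-t}$;
\item[ii)] $\pi(x)\le Cx(1+x)e^{-2x}$;
\item[iii)] $|\pi^{(i)}(x)|\le C_ix^{-i-1}$ for all $i\ge0$ and $x>0$.
\end{itemize}
\end{proposition}

\subsection{Estimation of the division kernel}

\noindent\textbf{What two snapshots reveal}\\[6pt]
A \emph{frame} is an interval $[t,t+\Delta]$ at both ends of which $Z$ is observed.
Its \emph{mothers} are the cells alive at $t$ that divide during the frame, and its
\emph{newborns} are their descendants alive at $t+\Delta$. The \emph{value} of a
mother with toxicity $X$ at time $t$ is $x=X+\Delta$. Translating $Z_t$ by $\Delta$
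and subtracting $Z_{t+\Delta}$ cancels all other cells. Almost surely, this leaves
the list of the values of the mothers and the list of the toxicities of the
newborns.

A mother is \emph{simple} if her family divides exactly once in the frame. A cell
alive at $t$ is a simple mother with probability
$\varpi=e^{-\Delta}(1-e^{-\Delta})$. The age $a$ of her daughters at time
$t+\Delta$ then has density $w(a)=e^{-a}/(1-e^{-\Delta})$ on $(0,\Delta)$. Her
toxicity at division is $\xi=x-a$, and the daughters are observed at
\begin{equation}\label{eq:triple}
y=\Gamma\xi+a,\qquad y'=(1-\Gamma)\xi+a,\qquad\text{so that}\quad y+y'-x=a .
\end{equation}

\noindent\textbf{Construction of the estimator}\\[6pt]
We use the count $N=N_{t_0}$ at some time $t_0$, and $F$ consecutive frames of
length $\Delta$ contained in $[t_0+3,t_0+4]$. Put
\[
M=N\Delta F,\qquad \bar m=1+1000N\Delta,\qquad D=\lceil M^{1/(2\beta+1)}\rceil .
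\]
Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most
$\beta$ on $D$ equal subintervals of $[0,1]$. It acts on measures through their
coefficients in an orthonormal basis.

\begin{definition}
A frame is \emph{usable} if it has $m\le\bar m$ mothers and exactly $2m$ newborns.
In a usable frame, a \emph{candidate} for a mother of value $x\ge1$ is a pair of
newborns $y\le y'$ such that $a:=y+y'-x\in(0,\Delta)$. Its \emph{fraction} is
$(y-a)_+/(x-a)$. The mother is \emph{resolved} if the fractions of her candidates
differ by at most $4\Delta$, and $\hat\Gamma$ denotes the smallest of them. With
$\hat M$ the number of resolved mothers, $\hat h$ is the function
\[
\frac1{\hat M}\sum_{i\text{ resolved}}
\Pi\big(\tfrac12\delta_{\hat\Gamma_i}+\tfrac12\delta_{1-\hat\Gamma_i}\big)
\]
with its values truncated to $[0,H]$. If $\hat M=0$, we set $\hat h=1$.
\end{definition}

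We do not require the candidate to be unique. Uniqueness depends on the mother's
own fraction, and selecting on it would bias the estimator.

\begin{proposition}\label{pr:upper}
There is $c_1>0$ such that, for all $h\in\mathcal H(\beta,L)$, on the event
$N\Delta^{3/2}\le c_1$,
\[
\E\big[\|\hat h-h\|_2^2\,\big|\,\cF_{t_0}\big]\le C\big(M^{-\vartheta}+e^{-cF}\big).
\]
\end{proposition}

\noindent\textbf{Minimax rates}\\[6pt]
For a finite deterministic set $\cT\subset[0,T]$, let
\[
\cR(\cT)=\inf_{\tilde h}\ \sup_{h\in\mathcal H(\beta,L)}\E\|\tilde h-h\|_2^2 ,
\]
where $\tilde h$ ranges over all estimators based on $(Z_t)_{t\in\cT}$. The next
statements hold for $T$ large enough.

\begin{theorem}\label{th:budget}
For every $n\ge T^9e^{4T/15}$,
\[
\inf_{\#\cT\le n}\cR(\cT)\ \asymp\ \big(e^T\wedge ne^{T/3}\big)^{-\frac{2\beta}{2\beta+1}} .
\]
The upper bound holds as soon as $n\ge T^4$.
\end{theorem}

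\begin{theorem}\label{th:grid}
Let $\cT_\Delta=\{0,\Delta,2\Delta,\dots,T\}$, where $T/\Delta$ is an integer. Then
\[
\cR(\cT_\Delta)\le C\big(e^T\wedge\Delta^{-3/2}\big)^{-\vartheta}.
\]
If $\Delta\le e^{-2T/5}$, then also
\[
\cR(\cT_\Delta)\ge c\Big[\big(e^T\wedge\Delta^{-3/2}\big)
\big(1+\log_+(e^T\Delta^{3/2})\big)^9\Big]^{-\vartheta}.
\]
\end{theorem}

Adding snapshots cannot increase the risk. The lower bounds at the edges of their
ranges therefore apply to smaller budgets and, by subdivision, to coarser grids.
This gives the threshold without any restriction.

\begin{corollary}\label{cor}
For every $\beta>0$, the complete-data rate $e^{-\vartheta T}$ can be attained with
$n_T$ snapshots if and only if $\liminf n_Te^{-2T/3}>0$. It can be attained on the
grid of step $\Delta_T$ if and only if $\limsup\Delta_Te^{2T/3}<\infty$.
\end{corollary}

\subsection{Information in shuffled triples}\label{sec:info}

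We first leave the population aside. Let $0<\delta\le1/2$. A \emph{triple} is a
point $z=(y,y',a)$ of $\R^2\times(0,2\delta)$, with daughters $y,y'$ and mother
$y+y'-a$. Write $dz=dy\,dy'\,da/\delta$. Let $z_1,\dots,z_J$ be independent with
laws $p_1,\dots,p_J$, each $z_j$ being a triple or void. The observation $\cY$
consists of three multisets: the mothers, the first daughters and the second
daughters. For a signed measure $\nu$ of mass zero, with bounded density with
respect to each $p_j$, define the seminorm $[\nu]$ by
\[
[\nu]^2=\E\Big(\E\Big[\sum_j\frac{d\nu}{dp_j}(z_j)\,\Big|\,\cY\Big]^2\Big).
\]
This is the Fisher information of $\cY$ at $\theta=0$ in the model
$(p_j+\theta\nu)_j$.

Fix an integer $r\ge3$ and a smooth probability density $\rho$ with compact support
in $(0,1/(2r))$. Put $\Lambda=\lceil\delta^{-1/r}\rceil$.

\begin{theorem}\label{th:triples}
Let $U\subset U^+$ be concentric axis-parallel squares of sides $1$ and $3$.
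Suppose that $p_j\ge\lambda\,dz$ on $U^+\times(0,2\delta)$ for all $j$. Let $G$ be
bounded and supported in $U\times(0,2\delta)$, with $\int G\,dz=0$. Set
\[
\|G\|_*=\sup_a\|G(\cdot,\cdot,a)\|_{\mathbb L^2(\R^2)},\qquad
\eta=\sup\Big|\int G\Big(y+\frac{iv}\Lambda,\,y'+\frac{i'v}\Lambda,\,a\Big)\rho(v)\,dv\Big|,
\]
the second supremum being over all $(y,y',a)$ and all nonzero
$(i,i')\in\{-\Lambda,\dots,\Lambda\}^2$. Then, with $C$ depending only on $r$ and
$\rho$,
\[
[\lambda G\,dz]\le C\big(\delta^{-1/4}+\sqrt{J\lambda\delta}\,\big)\|G\|_*
+C\eta\sqrt{J\lambda/\delta}.
\]
\end{theorem}

Think of $J\lambda$ as the number of triples, and of $G$ as oscillating so fast
that $\eta$ is negligible. The theorem then says that the shuffled sample is worth
at most about $\delta^{-1/2}$ intact triples, plus a fraction $\delta$ of all of
them.

We apply it to the following perturbations of $h$. Given $\cN\in[e^{T/2},e^T]$, put
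\[
D=\lceil\cN^{1/(2\beta+1)}\rceil,\qquad r=\lceil20(2\beta+1)\rceil,\qquad
\Lambda_*=\lceil e^{T/r}\rceil ,
\]
so that $D^r\ge e^{10T}$. Let $\cB$ be the set of integers $b$ such that
$[b/D,(b+1)/D]$ lies in $[1/4,1/2]$, at distance at least $\Lambda_*^{-3}$ from
every rational with denominator at most $2\Lambda_*$. The last condition removes
$O(\Lambda_*^2(D\Lambda_*^{-3}+1))=o(D)$ integers, so $\#\cB\ge D/5$. Let $g$ be
the $r$-th derivative of a nonzero smooth function with compact support in $(0,1)$,
and set
\[
g_b(\gamma)=g(D\gamma-b)+g(D(1-\gamma)-b).
\]

\begin{proposition}\label{pr:frame}
Let $1/2\le h\le3/2$ and $b\in\cB$. Let $[t,t+\Delta]\subset[0,T]$ with
$\Delta\le e^{-2t/5}$, and put $B=e^t\Delta^{3/2}$. If $S$ is the sum of
$g_b(\Gamma)/h(\Gamma)$ over the divisions in this frame, then
\[
\E\big(\E[S\,|\,Z_t,Z_{t+\Delta}]^2\big)
\le\frac CD\,\Delta^{-1/2}(B\wedge1)(1+\log_+B)^8\le\frac CD\,e^{t/3}.
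\]
\end{proposition}

The second inequality follows from $\Delta^{-1/2}=e^{t/3}B^{-1/3}$. It shows that
none of these frames is worth more than the cube root of the population size.

\section{Discussion}

Corollary \ref{cor} answers the question of the introduction for deterministic
observation times. Below the threshold, Theorem \ref{th:budget} gives the exact
order of the risk down to $n=T^9e^{4T/15}$. Theorem \ref{th:grid} gives the exact
exponent up to $\Delta=e^{-2T/5}$. In that range, letting the colony grow beyond
$\Delta^{-3/2}$ cells improves the risk by at most a logarithmic factor. We have
not tried to reduce the power $9$.

For sparser observations we do not prove matching lower bounds. Our argument gives
away to the observer every family that divides twice within a frame. These number
about $e^T\Delta$, which exceeds $\Delta^{-3/2}$ when $\Delta>e^{-2T/5}$.

As in \cite{Hoang}, toxicities are measured without error. Unlike the estimator of
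\cite{Hoang}, ours uses the smoothness class, although the observation times do
not. We report no simulations.

\section{Proofs}

\subsection{Proof of Proposition \ref{pr:tagged}}

\textit{i)} We adapt to measures an argument of Lauren\c cot and Perthame
\cite{LP}. For a signed measure $\mu$ with mass zero and finite first moment, let
$|\mu|_W$ be its Wasserstein norm, that is, the $\mathbb L^1$ norm of its
distribution function. Two copies of $Y$ started at $x,x'$ and driven by the same
jumps are at mean distance $|x-x'|e^{-t}$. Hence $|\mu P_t|_W\le e^{-t}|\mu|_W$,
and there is an invariant law $\pi$, with mean $1$.

Let $\cK$ map the law of $X$ to that of $\Gamma X$, and let $\mu^\epsilon$ be the
translate of $\mu$ by $\epsilon$. In the norm $|\cdot|_W$,
\[
\mu P_\epsilon=\mu^\epsilon+2\epsilon(\cK\mu-\mu)+o(\epsilon).
\]
Moreover $|\cK\mu|_W\le\frac12|\mu|_W$ and
$\epsilon^{-1}|\mu^\epsilon-\mu|_W\to\|\mu\|_\TV$. So
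$\limsup_{\epsilon\to0}\epsilon^{-1}|\mu P_\epsilon-\mu|_W$ is within $3|\mu|_W$ of
$\|\mu\|_\TV$. This limsup is multiplied by at most $e^{-t}$ when $\mu$ is replaced
by $\mu P_t$. Therefore $\|\mu P_t\|_\TV\le e^{-t}(\|\mu\|_\TV+6|\mu|_W)$, and we
take $\mu=\delta_x-\pi$.

\textit{ii)} The moments of $\pi$ satisfy $2(1-\E\Gamma^i)M_i=iM_{i-1}$, and
$\E\Gamma^i\le\frac12\wedge\frac3{2i+2}$. Thus $M_i\le Ci^{3/2}i!\,2^{-i}$.
Markov's inequality with $i=\lceil2x\rceil$ gives
$\pi([x,\infty))\le Cx^2e^{-2x}$ for $x\ge1$. Conditioning on the last jump,
\[
\pi(x)=2\int_0^xe^{-2(x-y)}\cK\pi(y)\,dy,\qquad
\cK\pi(y)\le\frac32\int_y^\infty\frac{\pi(u)}u\,du .
\]
The first formula gives $\pi\le2$. Then $\cK\pi(y)\le C(1+\log_+(1/y))$, so that
$\int\pi(u)u^{-1}du\le C$. With the tail bound, this yields
$\cK\pi(y)\le C(1+y)e^{-2y}$, and ii) follows.

\textit{iii)} The operator $\mathcal D=x\,d/dx$ commutes with $\cK$, and
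$\mathcal D\pi=2x(\cK\pi-\pi)$. Since $\cK$ contracts $\mathbb L^1(x^jdx)$ for all
$j\ge0$, induction bounds every $\mathcal D^i\pi$ in all these spaces, uniformly in
$h$. So $x\mathcal D^i\pi$ and its derivative are bounded in $\mathbb L^1$, and
$|x\mathcal D^i\pi|\le C_i$. This implies iii). \qed

\subsection{Proof of Proposition \ref{pr:upper}}

Take $t_0=0$, with $N$ arbitrary initial toxicities. We may assume that $M$, and
hence $N\ge M$, is large. By choosing $c_1$ small we make $\Delta$, $N\Delta^2$ and
$\bar m^2\Delta$ as small as we like, and we have $N\Delta\le N^{1/3}$.

In a usable frame all mothers are simple. Let $\mathcal G$ be generated by the past
and by the division times of the frame. For a mother $i$ with $x_i\ge1$, and two
distinct mothers $j,l$ (one of which may be $i$),
\begin{equation}\label{eq:false}
\Pp(\text{a newborn of $j$ and one of $l$ form a candidate for }i\mid\mathcal G)\le C\Delta .
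\end{equation}
Indeed, the event is impossible unless $\xi_j\vee\xi_l\ge1/4$. In that case the
newborns of one of the two mothers have densities bounded by $4H$, and they are
independent of those of the other.

\medskip\noindent\textbf{1) Many mothers are resolved.}
Call \emph{witness} the first daughter of an initial cell that divides in $[1,2]$,
provided this daughter is still alive at time $4$. Their number is binomial with
mean $cN$. Given the division times, their toxicities at time $3$ are independent
and at least $1$, with densities bounded by $H$. With $q=\lceil\sqrt N\rceil$, the
probability that some interval of length $\Delta$ contains more than $q$ of them is
at most $N(eHN\Delta/q)^q\le C/N$.

Call a cell \emph{crowded} if more than $1/(10\Delta)$ other cells are within
distance $\Delta$ of it. If $N_t\le100N$, the crowded cells are covered by
$CN\Delta\le CN^{1/3}$ intervals of length $\Delta$. Outside the event above, they
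include at most $CN^{5/6}$ witnesses. Let $\mathcal E_t$ be the event that
$N_t\le100N$ and that at least $cN$ cells are uncrowded with toxicity at least $1$.
By Chebyshev's inequality, all $\mathcal E_t$, $t\in[3,4]$, hold together with
probability at least $1-C/N$.

On $\mathcal E_t$, such a cell is a simple mother with probability at least
$\Delta/2$. She is then resolved unless one of the following occurs:
\begin{itemize}
\item there are more than $\bar m$ mothers;
\item some mother is not simple;
\item another mother is within distance $\Delta$ of her;
\item the frame is usable, and newborns of two distinct other mothers form a
candidate for her.
\end{itemize}
Indeed, otherwise each of her candidates contains one of her daughters. The
fraction of such a candidate is within $2\Delta$ of $\Gamma\wedge(1-\Gamma)$,
because $a\mapsto(y-a)/(x-a)$ is $2$-Lipschitz. By Markov's inequality and
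\eqref{eq:false}, each of the four events has probability at most $1/10$.

So the number $\hat M_f\in[0,\bar m]$ of mothers resolved in the frame $f$ starting
at $t$ has conditional mean at least $cN\Delta$ on $\mathcal E_t$. On that event,
$\E[e^{-\hat M_f/\bar m}|\cF_t]\le e^{-cN\Delta/(2\bar m)}$. Multiplying over the
frames, and using $M/\bar m\ge c(M\wedge F)$, we get
\begin{equation}\label{eq:count}
\Pp(\hat M\le cM)\le C/N+e^{-c(M\wedge F)} .
\end{equation}

\medskip\noindent\textbf{2) Variance in one frame.}
Let $\Phi(\gamma)=\Pi(\frac12\delta_\gamma+\frac12\delta_{1-\gamma})-\Pi h$. Then
$\|\Phi(\gamma)\|_2\le C\sqrt D$ and $\E\Phi(\Gamma)=0$. Let $\Sigma_f$ be the sum
of $\Phi(\hat\Gamma_i)$ over the mothers resolved in frame $f$. We work given
$\mathcal G$, in a usable frame with $m$ mothers.

For $x_i\ge1$, let $A_i$ be the indicator that every candidate for $i$ contains a
daughter of $i$. It does not depend on $\Gamma_i$, and $A_i=1$ implies that $i$ is
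resolved. Write $\Sigma_f=\Sigma'+\Sigma''$, where
$\Sigma'=\sum_iA_i\Phi(\Gamma_i)$ is centred and
\begin{equation}\label{eq:second}
\Sigma''=\sum_iA_i\big(\Phi(\hat\Gamma_i)-\Phi(\Gamma_i)\big)
+\sum_{i\text{ resolved}}(1-A_i)\Phi(\hat\Gamma_i).
\end{equation}

For $j\ne i$, define $A_i^j$ as $A_i$, but ignoring the candidates that contain
exactly one daughter of $j$. It depends on neither $\Gamma_i$ nor $\Gamma_j$, so
$A_i^jA_j^i\langle\Phi(\Gamma_i),\Phi(\Gamma_j)\rangle$ is centred. By
\eqref{eq:false}, $\Pp(A_i\ne A_i^j)\le Cm\Delta$. Hence
$\E\|\Sigma'\|_2^2\le CD(m+m^3\Delta)$.

A term of the first sum in \eqref{eq:second} vanishes unless $i$ has a candidate
containing exactly one of her daughters. This has probability at most $Cm\Delta$. A
term of the second sum requires $\Gamma_i\wedge(1-\Gamma_i)$ to be within $4\Delta$
of a number determined by the other fractions. This has probability at most
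$C\Delta$. By the Cauchy--Schwarz inequality, $\E\|\Sigma''\|_2^2\le CDm^3\Delta$.
Since $m^2\Delta\le1$,
\begin{equation}\label{eq:var}
\E[\|\Sigma_f\|_2^2\mid\mathcal G]\le CDm .
\end{equation}

\medskip\noindent\textbf{3) Bias in one frame.}
The mean of the second sum in \eqref{eq:second} has norm at most $Cm\Delta\sqrt D$.
The mean of a term of the first sum is $\Pi\varsigma$, for a signed measure
$\varsigma$ of mass zero. A contribution to $\varsigma([0,\gamma])$ requires two
things. First, $\Gamma_i$ or $1-\Gamma_i$ is within $2\Delta$ of $\gamma$. Second,
a daughter of another mother $l$ falls in one of two intervals of length $\Delta$
determined by $\Gamma_i$. Therefore
\[
\sup_\gamma|\varsigma([0,\gamma])|\le C\Delta\sum_l(1\wedge\Delta/X_l).
\]
The piecewise Legendre basis has $O(D)$ elements, each with supremum and total
variation $O(\sqrt D)$. Integration by parts gives
$\|\Pi\varsigma\|_2\le CD\sup_\gamma|\varsigma([0,\gamma])|$. We use
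$m\Delta\le\Delta^{1/2}$ and average over the division times to obtain
\[
\big\|\E[\Sigma_f|\cF_t]\big\|_2\le C\Delta^2\sqrt D\,N_t+CD\Delta^{3/2}\,\Xi_t,
\qquad \Xi_t=\int(1\wedge\Delta/x)\,Z_t(dx).
\]

Put $\mathcal L=\log(1/\Delta)$. The variable $\Xi_t$ is a sum of $N$ independent
terms $\Xi$, one for each initial cell, with $\E\Xi^3\le C$. The tagged toxicity is
at least the time since the last jump, so $\Pp(Y_t\le x)\le2x$ and
$\E\Xi\le C\Delta\mathcal L$. From $\E\Xi^2\le(\E\Xi\,\E\Xi^3)^{1/2}$ we get
\[
(\E\Xi_t^2)^{1/2}\le C\mathcal L\,(N\Delta+N^{1/2}\Delta^{1/4}).
\]
Since $F\Delta\le1$ and $M\le\Delta^{-3/2}$, the sum of the $F$ conditional means
has root mean square norm at most
\[
C\sqrt{DM}\,\big(\Delta\sqrt M+\sqrt D\,\Delta^{3/4}\mathcal L\big)\le C\sqrt{DM}.
\]
The last step uses $D\le2\Delta^{-3/(4\beta+2)}$ and $\beta>0$.

\medskip\noindent\textbf{4) Conclusion.}
After subtraction of their conditional means, the $\Sigma_f$ are martingale
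differences. So \eqref{eq:var} and step 3 give $\E\|\sum_f\Sigma_f\|_2^2\le CDM$.
On the event $\hat M>cM$,
\[
\|\hat h-h\|_2\le\frac CM\Big\|\sum_f\Sigma_f\Big\|_2+\|\Pi h-h\|_2,
\qquad\|\Pi h-h\|_2\le CD^{-\beta}.
\]
Outside this event the loss is bounded, and \eqref{eq:count} applies. \qed

\subsection{Proof of the upper bounds in Theorems \ref{th:budget} and \ref{th:grid}}

\textit{Theorem \ref{th:budget}.} Let $n'=n\wedge e^{2T/3}$. Take one snapshot at
$t_0=T-4$. For each $j\le\lceil T\rceil$, take $F_j=\lfloor n'/(4j^2)\rfloor$
consecutive frames of length $\Delta_j=2^{-j}e^{-2T/3}$ ending at $T$. This uses at
most $n$ snapshots, and $F_j\ge cT^2$.

Put $W=e^{-T}N_{t_0}$. Apply Proposition \ref{pr:upper} with the least $j\ge1$ such
that $W2^{-3j/2}\le c_1$. By Markov's inequality, such a $j$ exists except with
probability $C2^{-3T/2}\le Ce^{-T}$. If $j\ge2$, then $W\ge c2^{3j/2}$. In all
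cases,
\[
M\ge cn'e^{T/3}W2^{-j}j^{-2}\ge cn'e^{T/3}(W\wedge1),
\]
and \eqref{eq:yule} gives the bound.

\textit{Theorem \ref{th:grid}.} We may assume that $\Delta$ is small. Let
$N^*=c_1\Delta^{-3/2}/4$. Let $t_0$ be the first grid time with $N_t\ge N^*$, or
the last grid time in $[0,T-4]$ if that comes first. Apply Chebyshev's inequality
from the instant when the population reaches $\lceil N^*\rceil$. It shows that
$N_{t_0}\le4N^*$ except with probability $C\Delta^{3/2}$. Proposition
\ref{pr:upper} applies at the stopping time $t_0$, with $F\ge1/(2\Delta)$ and
$M\ge\frac12(N^*\wedge N_{T-5})$. We conclude again by \eqref{eq:yule}. \qed

\subsection{Proof of Theorem \ref{th:triples}}

We first show, in a lattice model, that about $\delta^{-1/2}$ triples can be
rematched globally. We then map the lattice into $\R$ by a random linear map. This
preserves sums, while it averages out the values of $G$ at the rematched triples.
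Random linear maps play a similar part in the hashing of Coppersmith and Winograd
\cite{CW}.

\medskip\noindent\textbf{1) A lattice model.}
Let $P=\Lambda^r$, so that $1\le P\delta\le2^r$. Let $\mu$ be the uniform law of
\[
\zeta=(A,A',s,s',\sigma)\in\{1,\dots,\Lambda\}^r\times\{1,\dots,\Lambda\}^r\times(0,1)^3 .
\]
The \emph{label} of $\zeta$ is $(A,A')$. Its daughters are $(A,s)$ and $(A',s')$,
and its mother is $(A+A',s+s'-\sigma)$. A mother and two daughters are
\emph{admissible} if they come from some $\zeta$, which is then unique.

Let $k=\lceil\sqrt{d_0P}\rceil$ and $d=k^2/P$, where $d_0$ is a large constant.
Draw $\zeta_1,\dots,\zeta_k$ independently from $\mu$. Let $\mathcal O$ consist of
the list of mothers and the two lists of daughters, the latter in independent
uniformly random orders. Let $\cZ$ be the number of admissible matchings of
$\mathcal O$. Then $\mathcal O$ has density $\cZ P^{-2k}(k!)^{-2}$, and given
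$\mathcal O$ the true matching is uniform among the $\cZ$ possibilities.

Draw a second matching independently from this conditional law. Call its elements
$\zeta_i^*$, where $\zeta_i^*$ has the same mother as $\zeta_i$. The two matchings
are exchangeable. We claim that, for $d_0$ large,
\begin{equation}\label{eq:overlap}
\Pp(\zeta_1^*=\zeta_1)\le1/4 .
\end{equation}

We start with the usual planting argument (compare \cite[Section 3]{VY}). The law
of $\mathcal O$ lives on a set of volume at most $(3\cdot2^rP^3)^k$, and its
entropy is at most the logarithm of this volume. Since $k!\ge(k/e)^k$, this reads
\[
\E\log\cZ\ge k(\log d-C).
\]
Let $\mathcal V$ be the number of admissible pairs for the first mother. A wrong
pair has the right label sum with probability at most $1/P$, so
$\E\mathcal V\le1+d$. Let $p^*$ be the largest conditional probability of one of
these pairs given $\mathcal O$. The entropy of her pair given $\mathcal O$ is at
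most
\[
\log2+(1-p^*)\log\mathcal V\le\log2+(1-p^*)\log d+\mathcal V/d .
\]
By subadditivity of entropy and symmetry,
$\E\log\cZ\le k\,(C+(1-\E p^*)\log d)$. Hence $\E p^*\le C/\log d$. Since
$\Pp(\zeta_1^*=\zeta_1)\le\E p^*$, this proves \eqref{eq:overlap}.

\medskip\noindent\textbf{2) Rematching at a given $\sigma$.}
Put $\tau(\sigma)=\Pp(\zeta_1^*\ne\zeta_1\mid\sigma_1=\sigma)$ on $(0,1)$, and
$\tau=0$ elsewhere. We claim that
\begin{equation}\label{eq:tau}
\tau\ge1/8\quad\text{on }(0,1/4)\cup(3/4,1).
\end{equation}
We have $|\sigma_1^*-\sigma_1|\le3/4$ whenever $\sigma_1\in[1/4,3/4]$. By
\eqref{eq:overlap} and exchangeability,
\[
\Pp\big(\zeta_1^*\ne\zeta_1,\ 0\le\sigma_1^*-\sigma_1\le3/4\big)\ge1/8 .
\]
Let $\cZ_0$ be the number of admissible matchings of $\zeta_2,\dots,\zeta_k$. Let
$\cZ_+$ count the matchings that are admissible for mothers $2,\dots,k$ and give
the first mother a pair $(A,s),(A',s')$, other than her own, with
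\[
A+A'=A_1+A_1',\qquad 0\le s+s'-s_1-s_1'\le3/4 .
\]
Neither number depends on $\sigma_1$. Given $\zeta_1,\dots,\zeta_k$, the event
above has probability at most $\cZ_+/(\cZ_0+\cZ_+)$. So this ratio has mean at
least $1/8$. If $\sigma_1<1/4$, all the $\cZ_+$ matchings are admissible. Then
$\zeta_1^*\ne\zeta_1$ with conditional probability
$1-\cZ_0/\cZ\ge\cZ_+/(\cZ_0+\cZ_+)$. This gives \eqref{eq:tau} on $(0,1/4)$, and
the other interval is symmetric.

Let $O=\{0,\frac14,\frac12,\frac34,1\}$ and
$\bar\tau(a)=\sum_{o\in O}\tau(a/\delta-o)$. By \eqref{eq:tau}, $\bar\tau\ge1/8$ on
$(0,2\delta)$, except at finitely many points. Set $\tilde G=G/\bar\tau(a)$, with
$\tilde G=0$ at those points.

\medskip\noindent\textbf{3) From $k$ triples to any number.}
For a bounded function $\varphi$, put
\[
f=\E\Big[\sum_{i\le k}\big(\varphi(\zeta_i)-\varphi(\zeta_i^*)\big)\,\Big|\,\zeta_1,\dots,\zeta_k\Big],
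\qquad f_1(\zeta_1)=\E[f\,|\,\zeta_1].
\]
Let $\cY_K$ denote the three multisets of an i.i.d.\ sample
$\zeta_1,\dots,\zeta_K$. The function $f$ is symmetric, $\E[f|\cY_k]=0$, and
$\E f^2\le k\mu(\varphi^2)$. We claim that, for every $K$,
\begin{equation}\label{eq:drop}
\E\Big(\E\Big[\sum_{i\le K}f_1(\zeta_i)\,\Big|\,\cY_K\Big]^2\Big)\le k\,\mu(\varphi^2).
\end{equation}
The argument is the projection method used for Fisher information in the central
limit theorem \cite{DKS,JB}; see in particular \cite[Lemma 5.1]{Johnson}.

Let $f_q$ be the Hoeffding components of $f$, so that
$\E f^2=\sum_{q\ge1}\binom kq\E f_q^2$. If $K<k$, then \eqref{eq:drop} follows from
$K\E f_1^2\le\E f^2$. Otherwise, let $\mathcal U$ be $K/k$ times the average of $f$
over all $k$-subsets of the sample. Each term is centred given the three multisets
of its subset and the remaining $\zeta_i$. Hence $\E[\mathcal U|\cY_K]=0$. Moreover,
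\[
\E\Big(\mathcal U-\sum_{i\le K}f_1(\zeta_i)\Big)^2
=\frac{K^2}{k^2}\sum_{q\ge2}\frac{\binom kq^2}{\binom Kq}\,\E f_q^2\le\E f^2 ,
\]
because $\binom kq/\binom Kq\le(k/K)^q$. This proves \eqref{eq:drop}.

\medskip\noindent\textbf{4) A random embedding.}
Let $V\in\R^r$ have independent coordinates with density $\rho$. For
$\omega=(u,u',V,o)$ with $u,u'\in\R$ and $o\in O$, define the triple
\[
\phi_\omega(\zeta)=\Big(u+\frac{V\cdot A}\Lambda+\delta s,\ \
u'+\frac{V\cdot A'}\Lambda+\delta s',\ \ \delta(o+\sigma)\Big).
\]
Its mother is a function of the mother of $\zeta$, and likewise for each daughter.
Let $f_1^\omega$ be the function of step 3 for
$\varphi_\omega=\tilde G\circ\phi_\omega$. Let $\nu_\omega$ be the image of
$f_1^\omega\mu$ under $\phi_\omega$; it has mass zero. It vanishes unless the range
of $\phi_\omega$ meets $U\times(0,2\delta)$. In that case the range lies in
$U^+\times(0,2\delta)$, and $(u,u')$ lies in a fixed square of side $2$.

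Let $\kappa$ be the number of $\mathbf w\in\{-\Lambda,\dots,\Lambda\}^r$ with
$|V\cdot\mathbf w|\le\Lambda\delta$. A real number has at most $\kappa$
representations $u+V\cdot A/\Lambda+\delta s$. So the image of $\mu$ has density at
most $\kappa^2/(P\delta)^2\le\kappa^2$ with respect to $dz$.

We can therefore generate $z_j$ as follows. With probability $\lambda/\kappa^2$,
flag $j$ and set $z_j=\phi_\omega(\zeta_j)$ with $\zeta_j\sim\mu$. Otherwise, draw
$z_j$ from the rest of $p_j$. Then
\[
\frac\lambda{\kappa^2}\,\frac{d\nu_\omega}{dp_j}(z_j)
=\E\big[\mathbf 1_{\{j\text{ flagged}\}}f_1^\omega(\zeta_j)\,\big|\,z_j\big].
\]
The observation $\cY$ is a function of the flags, the unflagged $z_j$, and the
three multisets of the flagged $\zeta_j$. Thus \eqref{eq:drop} gives
\begin{equation}\label{eq:oneomega}
[\lambda\nu_\omega]\le\kappa^2\sqrt{k\,\mu(\varphi_\omega^2)} .
\end{equation}

We check that $\E\kappa^2\le C$ by summing over pairs $(\mathbf w,\mathbf w')$. Put
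$\epsilon=\Lambda\delta\le C\Lambda^{1-r}$. A linearly independent pair contributes
at most $C\epsilon^2/(|\mathbf w|\operatorname{dist}(\mathbf w',\R\mathbf w))$, and
the denominator is at least $1$. For $t\ge1$, at most $C\Lambda t^{r-1}$ of the
$\mathbf w'$ are within distance $t$ of $\R\mathbf w$. As $r\ge3$, these pairs
contribute in all at most
\[
C\epsilon^2\sum_{\mathbf w\neq0}\big(\Lambda^{r-1}/|\mathbf w|+\Lambda\big)\le C .
\]
Up to order, a nonzero dependent pair is $(i\mathbf w_0,i'\mathbf w_0)$ with
$\mathbf w_0$ an integer vector and $|i'|\le|i|\le C\Lambda/|\mathbf w_0|$. It
contributes at most $C\epsilon/|i\mathbf w_0|$. The total for these pairs is at
most $C\epsilon\sum_{\mathbf w_0}\Lambda/|\mathbf w_0|^2\le C$.

Let $\bar\nu=\sum_{o\in O}\E_V\iint\nu_\omega\,du\,du'$. We have
$\iint\mu(\varphi_\omega^2)\,du\,du'\le64\|G\|_*^2$. By \eqref{eq:oneomega} and the
inequalities of Minkowski and Cauchy--Schwarz,
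\begin{equation}\label{eq:barnu}
[\lambda\bar\nu]\le C\sqrt k\,\|G\|_*\le C\delta^{-1/4}\|G\|_* .
\end{equation}

\medskip\noindent\textbf{5) The measure $\bar\nu$ is close to $G\,dz$.}
Change variables from $(u,u')$ to the daughters $(y,y')$ of $\phi_\omega(\zeta_1)$.
The density of $\bar\nu$ at $(y,y',a)$ is then
\[
\sum_{o:\ 0<a/\delta-o<1}
\E\Big[\sum_{i\le k}\big(\tilde G(\phi_\omega\zeta_i)-\tilde G(\phi_\omega\zeta_i^*)\big)
\,\Big|\,\sigma_1=a/\delta-o\Big].
\]
Here $V$ is independent of the two matchings, and $\phi_\omega\zeta$ now has
daughters
\[
y+V\cdot(A-A_1)/\Lambda+\delta(s-s_1),\qquad
y'+V\cdot(A'-A_1')/\Lambda+\delta(s'-s_1').
\]
We sort the $2k$ terms into three groups.

\emph{The term $\zeta_1$, and the term $\zeta_1^*$ when it equals $\zeta_1$.}
Together they give $\bar\tau(a)\tilde G=G$.

\emph{Terms whose label differs from that of $\zeta_1$.} Choose an index at which
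$A-A_1$ or $A'-A_1'$ is nonzero, and integrate over that coordinate of $V$. Each
such term contributes at most $8\eta$.

\emph{The other terms with the label of $\zeta_1$.} Each of them uses a mother or a
daughter of some $\zeta_i$, $i\ge2$, whose lattice coordinate is that of the
corresponding member of $\zeta_1$. The mean number of such members is at most
$3k/P$, whatever $\sigma_1$, and each is used once in each matching. As a function
of $(y,y')$, each term is a translate of some $\tilde G(\cdot,\cdot,a')$. By
Minkowski's inequality, this group has $\|\cdot\|_*$-norm at most
$C(k/P)\|G\|_*$.

Thus $\bar\nu=(G+E)\,dz$, where $E$ is supported in $U^+\times(0,2\delta)$, has
integral zero, and satisfies
\[
\|E\|_*\le C\big(\delta^{1/2}\|G\|_*+\delta^{-1/2}\eta\big).
\]
Dropping the conditional expectation gives
$[\lambda E\,dz]^2\le J\lambda\int E^2dz$. Together with \eqref{eq:barnu}, this
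proves the theorem. \qed

\subsection{Proof of Proposition \ref{pr:frame}}

Let $\mathcal I$ be the quantity to be bounded, and put
$m=e^t\Delta=B\Delta^{-1/2}$. Since $\mathcal I\le\E S^2\le Cm/D$, we may assume
that $B$ exceeds a large constant. The hypothesis on $\Delta$ gives $B\le1/\Delta$.
In particular $\Delta$ is small, and $s=\log(1/\Delta)$ lies in $[2t/5,2t/3]$.

\medskip\noindent\textbf{1) Splitting the mothers into samples of independent triples.}
Let $X_1^0,\dots,X_J^0$ be the toxicities at time $t-s$. They satisfy
$X_j^0\le Cs$ and $\E\sum_j(1+X_j^0)\le Cm$. Call \emph{block} the family of one of
these cells. The number $K$ of simple mothers in a block is a geometric variable of
mean $e^s$, thinned with probability $\varpi$. Since $\E K=e^s\varpi\le1$, we have
$\Pp(K\ge i)\le2^{1-i}\,\E K$.

Let $K_0=\lceil\log_2B\rceil$. In each block, choose $K\wedge K_0$ simple mothers
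at random and give them distinct random colours in $\{1,\dots,K_0\}$. We have
$\E(K-K_0)_+\le2\E K/B$. The families of the non-simple mothers make at most
$Cm\Delta\le Cm/B$ divisions on average. So the mean number of uncoloured divisions
is at most $C\Delta^{-1/2}$.

Reveal $\cF_t$, the colours, and the uncoloured divisions in full. For each colour,
reveal also the multisets of first and of second daughters. These data determine
$Z_{t+\Delta}$. Given the mothers and colours, the coloured pairs $(a,\Gamma)$ are
i.i.d. Hence the conditional expectations of the parts of $S$ due to different
colours are orthogonal. Each of them depends only on the three multisets of its own
colour. Let $S_1$ be the part of $S$ due to colour $1$, and $\cY$ its three
multisets. Then
\begin{equation}\label{eq:colours}
\mathcal I\le K_0\,\E\big(\E[S_1\,|\,\cF_{t-s},\cY]^2\big)+CD^{-1}\Delta^{-1/2}.
\end{equation}

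Now condition on $\cF_{t-s}$. The triples $z_j$ of colour $1$ in the different
blocks are independent, and may be void. Use the coordinates $(X,a,\gamma)$, where
$X$ is the mother's toxicity at time $t$. By \eqref{eq:triple},
$dy\,dy'=\xi\,dX\,d\gamma$. By the many-to-one formula, the law of $z_j$ on
non-void triples is
\[
p_j=\frac{e^s\varpi}{K_0}\,q_j(dX)\,w(a)\,da\;h(\gamma)\,d\gamma,\qquad
q_j(dX)=\E_{X_j^0}\Big[\frac{K_0}{K\vee K_0};\,Y_s\in dX\Big].
\]
In this formula the tagged cell is one of the $K$ simple mothers. We have
$q_j\le P_s(X_j^0,\cdot)$, and $q_j$ has mass at least $1-2/B$. By Proposition
\ref{pr:tagged} i),
\begin{equation}\label{eq:qTV}
\|q_j-\pi\|_\TV\le C(1+X_j^0)/B .
\end{equation}

We also need the lower bound
\begin{equation}\label{eq:qlow}
q_j(dx)\ge c\,(x\wedge1)e^{-2x}\,dx\qquad\text{for }0<x\le\tfrac23\log B+2 .
\end{equation}
Given the tagged lineage, with jump times $t_i$, the mean of $K$ is
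$1+\varpi\sum e^{s-t_i}\le1+\sum e^{-t_i}$. By Jensen's inequality, the weight
$K_0/(K\vee K_0)\ge1/K$ has conditional mean at least $(1+\sum e^{-t_i})^{-1}$.

The time $\tau$ elapsed since the last jump has density $2e^{-2\tau}$. Take
$\tau\in((x-1)_+,x)$ and put $u=s-\tau\ge s/3-2$. Then $\E Y_{u-1}\le C$. With
probability at least $c$, there is no jump in $[u-1,u)$, $Y_{u-1}\le C$, and
$\sum e^{-t_i}\le C$. On this event $1\le Y_{u-}\le C$, so
$Y_s=\tau+\Gamma Y_{u-}$ has density at least $c$ on $(\tau,\tau+1)$. Integrating
over $\tau$ proves \eqref{eq:qlow}.

\medskip\noindent\textbf{2) Localisation.}
Choose smooth functions $\chi_l\ge0$ whose supports have bounded overlap, such that
$\chi=\sum\chi_l\le1$ and $\chi=1$ on $I=[B^{-1/2},\frac23\log B]$. We take
$\chi_l$ supported in an interval of length $\ell_l/2$ around a point $x_l\in I$,
where $\ell_l=(x_l\wedge1)/100$, with $|\chi_l^{(i)}|\le C_i\ell_l^{-i}$. Put
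\[
\nu=\frac{e^s\varpi}{K_0}\,(\chi\pi)(X)\,dX\;w(a)\,da\;g_b(\gamma)\,d\gamma .
\]
Then, the last sum being over the non-void triples,
\[
S_1=\sum_j\frac{d\nu}{dp_j}(z_j)
+\sum_j\frac{g_b}h(\gamma_j)\Big(1-\frac{d(\chi\pi)}{dq_j}(X_j)\Big).
\]
By Proposition \ref{pr:tagged} ii) and \eqref{eq:qlow},
$d(\chi\pi)/dq_j\le C\log^2B$ and $\|\pi-\chi\pi\|_\TV\le C/B$. The terms of the
last sum are independent and centred. By \eqref{eq:qTV}, its mean square is at most
\begin{equation}\label{eq:remainder}
\frac{C\log^2B}{DK_0}\,\E\sum_j\|q_j-\chi\pi\|_\TV\le\frac{C\log^2B}{DK_0}\,\Delta^{-1/2}.
\end{equation}
It remains to bound $[\nu]$. We split $\nu$ according to $l$ and to the two bumps
of $g_b$. By symmetry we treat only $g(D\gamma-b)$, and call the corresponding
piece $\nu_l$.

\medskip\noindent\textbf{3) One piece.}
Write $x=x_l$ and $\ell=\ell_l\ge c\Delta^{1/2}$; note that $x/\ell\le100T$. On the
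support of $\nu_l$, each of $y$ and $y'$ varies by at most
$\ell/2+2\Delta+2x/D\le\ell$. So $(y,y')$ stays in a square of side $\ell$. On the
concentric square of side $3\ell$, we have $0<\gamma<1$ and $|X-x|\le6\ell$.

Divide all lengths by $\ell$, and put $\delta=\Delta/(2\ell)$. By \eqref{eq:qlow},
the assumption of Theorem \ref{th:triples} holds with
\[
\lambda=c\,\frac{e^s\varpi}{K_0}\,\frac{\ell^2e^{-2x}}{1+x}\le C\ell^2 .
\]
Moreover $\nu_l=\lambda G\,dz$, where, in the original coordinates,
\[
G=C(1+x)e^{2x}\,\Delta w(a)\,\frac{(\chi_l\pi)(X)}\xi\,g(D\gamma-b).
\]
By Proposition \ref{pr:tagged} ii), $|G|\le C(1+x)^2$. For fixed $a$, its support
has rescaled area at most $Cx/(\ell D)\le C(1+x)/D$. Hence
$\|G\|_*\le C(1+x)^{5/2}D^{-1/2}$.

We now bound $\eta$. Since $\delta\ge\Delta\ge e^{-T}$, we have
$\Lambda\le\Lambda_*$. Along a line in the definition of $\eta$, the variables $X$
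and $\xi$ are affine in $v$ with slope at most $2\ell$, and
\[
\gamma'(v)=\frac{\ell\,(i-\gamma(i+i'))}{\Lambda\,\xi},\qquad
\xi^2\gamma'(v)\text{ is constant}.
\]
On the support of $G$ we have $|i-\gamma(i+i')|\ge\Lambda_*^{-3}$, because
$b\in\cB$. So $1/\gamma'$ and its derivatives in $v$ are bounded there by
$CT\Lambda_*^4\le C\Lambda_*^5$.

By Proposition \ref{pr:tagged} iii), the factor in front of $g$ in $G$ and its
first $r$ derivatives in $v$ are bounded by
$C(1+x)e^{2x}x^{-2}\le CB^2\le Ce^{2T}$. The function $g(D\gamma-b)$ is the image
of a bounded smooth function, supported in the same interval, under
$\big((D\gamma')^{-1}\partial_v\big)^r$. Integrating by parts $r$ times,
\[
\eta\le Ce^{2T}(\Lambda_*^5/D)^r\le Ce^{-3T}\le C\delta D^{-1/2}.
\]
Theorem \ref{th:triples} now gives
\[
[\nu_l]\le CD^{-1/2}\,\ell_l^{1/4}(1+x_l)^{5/2}\big(\Delta^{-1/4}+\sqrt{J\Delta}\,\big).
\]

\medskip\noindent\textbf{4) Summation.}
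We have $\sum_l\ell_l^{1/4}(1+x_l)^{5/2}\le C\log^{7/2}B$ and
$\Delta\,\E J\le Cm\Delta\le C\Delta^{-1/2}$. Hence
$\E[\nu]^2\le CD^{-1}\Delta^{-1/2}\log^7B$. Inserting this and
\eqref{eq:remainder} into \eqref{eq:colours} completes the proof. \qed

\subsection{Proof of the lower bounds in Theorems \ref{th:budget} and \ref{th:grid}}

Consider a design $0=t_0<t_1<\dots$ whose steps $\Delta_f=t_{f+1}-t_f$ are at most
$e^{-2T/5}$. Put $B_f=e^{t_f}\Delta_f^{3/2}$. Suppose that, for some
$\cN\in[e^{T/2},e^T]$,
\begin{equation}\label{eq:total}
\sum_f\Delta_f^{-1/2}(B_f\wedge1)(1+\log_+B_f)^8\le C\cN .
\end{equation}
We show that its risk is at least $c\,\cN^{-\vartheta}$.

With the notation of Section \ref{sec:info}, let
\[
h_\theta=1+\varepsilon\sum_{b\in\cB}\theta_bg_b,\qquad\theta\in[0,1]^\cB,\qquad
\varepsilon=c_0D^{-\beta}.
\]
For $c_0$ small, $h_\theta\in\mathcal H(\beta,L)$ and $1/2\le h_\theta\le3/2$. The
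likelihood of the snapshots with respect to $\theta=0$ is the conditional
expectation of $\prod h_\theta(\Gamma)$. The number of factors is observed, so this
is a positive polynomial in $\theta$.

The score for $\theta_b$ is $\varepsilon\sum_f\E_\theta[S_f\,|\,\text{snapshots}]$,
where $S_f$ is the sum of Proposition \ref{pr:frame} for frame $f$. By the Markov
property, the $f$-th term is $\E_\theta[S_f|Z_{t_f},Z_{t_{f+1}}]$, and these terms
are martingale differences. By Proposition \ref{pr:frame} and \eqref{eq:total}, the
Fisher information for $\theta_b$ is at most $C\varepsilon^2\cN/D\le Cc_0^2$,
uniformly in $\theta$.

Integrating along an edge of the cube, we see that for $c_0$ small the laws at
neighbouring vertices satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le1$. By Assouad's
lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\theta\in\{0,1\}^\cB$ then
has maximal expected Hamming loss at least $c\,\#\cB$. The $g_b$ have disjoint
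supports and $\|g_b\|_2^2\asymp1/D$. So the risk is at least
$c\varepsilon^2\ge c\,\cN^{-\vartheta}$.

It remains to check \eqref{eq:total}. Each term is at most
$C\Delta_f^{-1/2}B_f=Ce^{t_f}\Delta_f$, so the sum is always at most $Ce^T$.

\textit{Theorem \ref{th:grid}.} The frames with $B_f\le1$ contribute at most
$C(e^T\wedge\Delta^{-3/2})$. There are at most
$\Delta^{-1}\log_+(e^T\Delta^{3/2})$ other frames. So \eqref{eq:total} holds with
$\cN$ equal to the minimum of $e^T$ and the bracket in the statement.

\textit{Theorem \ref{th:budget}.} Given any set of at most $n$ times, add to it a
regular grid with step between $\frac12e^{-2T/5}$ and $e^{-2T/5}$. This can only
lower the risk. The intact frames of the grid contribute at most
$CT^9e^{3T/5}\le Cne^{T/3}$ to \eqref{eq:total}. There are at most $2n$ other
frames, and each contributes at most $Ce^{T/3}$. So \eqref{eq:total} holds with
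$\cN=e^T\wedge ne^{T/3}$. \qed

\end{document}
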